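# A FIRST-ORDER BOUNDED DETERIORATION PROPERTY OF SYMMETRIC POSITIVE DEFINITE SECANT UPDATES AND ITS SHARPNESS

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how far a symmetric positive definite secant update may depart from the BFGS update without losing q-superlinear convergence. Yabe and Yamaki allow a rank-one departure of second order in the secant residual, and they require an accurate initial matrix. We prove a bounded deterioration property that allows departures of any rank and of first order, within explicit computable bounds. If the Hessian is positive definite and Dini continuous at the minimizer, the resulting methods with unit steps converge q-superlinearly for every positive definite initial matrix, provided that the initial point lies in a neighborhood depending on that matrix. In dimension $n\ge2$ the order cannot be lowered, and the leading constants in three of our four conditions are best possible. Two of these concern the Broyden family and admit unbounded parameters of either sign. In the remaining condition, the best constant lies between $(\sqrt5-1)/2$ and $2/3$ when $n\ge3$.

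## 1. Introduction

Our subject is the problem

**[UMP]** $\qquad$ minimize $f(x)$, $\quad x\in R^n$,

near a local minimizer $x_*$ at which $A_*=\nabla^2f(x_*)$ is positive definite. We deal with the following secant method.

**Algorithm [S]**

Step 0. Choose $x_0$ and a symmetric positive definite matrix $B_0$, and put $k=0$.

Step 1. Stop if $\nabla f(x_k)=0$.

Step 2. Solve $B_ks_k=-\nabla f(x_k)$. Put $x_{k+1}=x_k+s_k$ and $y_k=\nabla f(x_{k+1})-\nabla f(x_k)$.

Step 3. Choose a symmetric positive definite $B_{k+1}$ with $B_{k+1}s_k=y_k$. Increase $k$ by one and return to Step 1. □

Following Yabe and Yamaki [11], we call a matrix admissible in Step 3 an *SSP-matrix*. We often drop the index $k$ and write $+$ for $k+1$. The basic example is the BFGS update

$$B^\sharp=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty}.\tag{1.1}$$

It is the member $\phi=0$ of the Broyden family

$$B_+=B^\sharp+\phi\,(s^TBs)\,vv^T,\qquad v=\frac{y}{s^Ty}-\frac{Bs}{s^TBs},\tag{1.2}$$

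in which $\phi=1$ gives the DFP update. Yabe and Yamaki introduced the family

$$B_+=B^\sharp+(s^TBs)\,ww^T,\qquad w^Ts=0.\tag{1.3}$$

They proved a bounded deterioration property for it and deduced q-superlinear convergence [11, Theorems 3–5]. They assume that the Hessian is Lipschitz continuous, that $(x_0,B_0)$ is close to $(x_*,A_*)$ and, up to equivalence of norms, that

$$\|B_{k+1}-B_{k+1}^{DFP}\|\le\rho_1\frac{\|(B_k-A_*)s_k\|^2}{\|s_k\|^2}+\rho_2\sigma_k,\tag{1.4}$$

where $\sigma_k=\max(\|x_k-x_*\|,\|x_{k+1}-x_*\|)$.

Bounded deterioration goes back to Broyden, Dennis and Moré [2]. Stachurski [10] applied it to (1.2) with bounded $\phi_k$. Byrd, Nocedal and Yuan [5] treated $0\le\phi<1$ with line searches on convex functions. Byrd, Liu and Nocedal [3] and Al-Baali [1] went on to negative parameters and to self-scaling, where superlinear convergence is obtained under further restrictions of summability type. Explicit rates of the form $(C/k)^{k/2}$ for the convex class $0\le\phi\le1$ are due to Jin and Mokhtari [6] and to Rodomanov and Nesterov [9]. The latter do not need an accurate $B_0$.

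The gain that the estimates of [2, 6, 9, 10, 11] credit to an update is quadratic in the residual $Bs-y$, which explains the square in (1.4). Our aim is to show that two consecutive steps yield a gain that is *linear* in the residual, and to find the freedom that this leaves in Step 3. We use the computable scalars

$$q=\frac{s^TBs}{s^Ty},\qquad a=(s^TBs)\,v^TB^{-1}v=\frac{(s^TBs)(y^TB^{-1}y)}{(s^Ty)^2}-1,\qquad R=\sqrt{(q-1)^2+qa}.$$

The last one is a relative norm of $Bs-y$. For symmetric positive definite matrices we put

$$d(B,C)=\sum_{i=1}^n|\log\lambda_i(C^{-1}B)|,$$

where the $\lambda_i$ are the eigenvalues, and we measure the departure from BFGS by $m=d(B_+,B^\sharp)$.

Near $(x_*,A_*)$, condition (1.4) gives $m_k=O(R_k^2+\sigma_k)$. We prove, for instance, that any SSP-matrices with

$$m_k\le 0.618\,\frac{R_k}{1+2R_k}$$

give q-superlinear convergence. The Hessian need only be Dini continuous at $x_*$, and $B_0$ is arbitrary, although the neighborhood allowed for $x_0$ depends on it. The statement becomes false for $n\ge3$ if $0.618$ is replaced by $0.667$. For the Broyden family we find the exact threshold. The bound $|\phi_k|\sqrt{a_k}\le\rho$, together with a small cap on $|\phi_k|a_k$, suffices if $\rho<1$, and does not suffice if $\rho=1$ and $n\ge2$.

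The use of $\log\det$ as a potential comes from [4, 9], and the step from a sum of logarithms to a rate is taken from [9]. Kumada, Marumo and Takeda [7] use the metric $d$ for a BFGS method whose curvature pairs are computed from the Hessian. What we add is to enclose $B_k$ between two matrices that are themselves updated by BFGS, and to compare their gaps along consecutive steps.

Section 2 establishes the bounded deterioration property. Section 3 describes some admissible updates, proves the convergence theorem, recovers the convergence result of [11], and shows sharpness. Section 4 states what remains open.

Below, $\|\cdot\|$ is the Euclidean norm or its operator norm, $\|s\|_B=(s^TBs)^{1/2}$, and $C\preceq C'$ means that $C'-C$ is positive semidefinite. Positive definite matrices are understood to be symmetric. We set $\gamma=(\sqrt5-1)/2$.

## 2. Bounded Deterioration of an SSP-matrix

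In this section we fix $s,y$ with $s^Ty>0$, a positive definite $B$ and an SSP-matrix $B_+$. For any positive definite $C$, let $C^\sharp$ be its update (1.1) with these $s$ and $y$. We recall the standard formulae

$$\det C^\sharp=\frac{s^Ty}{s^TCs}\det C,\qquad (C^\sharp)^{-1}=\Big(I-\frac{sy^T}{s^Ty}\Big)C^{-1}\Big(I-\frac{ys^T}{s^Ty}\Big)+\frac{ss^T}{s^Ty}.\tag{2.1}$$

In particular, $w^T(B^\sharp)^{-1}w=w^TB^{-1}w$ whenever $w^Ts=0$. Put

$$s_+=B_+^{-1}(Bs-y),\qquad r=\frac{\|s_+\|_{B_+}}{\sqrt{s^Ty}},\qquad\theta=\frac{\|s_+\|_{B_+}}{\|s\|_B}=\frac r{\sqrt q}.$$

In Algorithm [S], $s_+$ is the next step. From $Bs-y=(q-1)y-(s^TBs)v$ and $v^Ts=0$ we obtain

$$R^2=\frac{(Bs-y)^T(B^\sharp)^{-1}(Bs-y)}{s^Ty},\qquad R\le e^{m/2}r.\tag{2.2}$$

The inequality holds because $B_+\preceq e^mB^\sharp$. In the Broyden family, the only eigenvalue of $(B^\sharp)^{-1}B_+$ that can differ from one is $\kappa=1+\phi a$, and

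$$m=|\log\kappa|,\qquad B_+^{-1}v=\kappa^{-1}(B^\sharp)^{-1}v.\tag{2.3}$$

Let $0<\rho<1$ and $\eta\ge0$. We consider four alternative conditions.

**(C1)** $m\le\rho\gamma R/(1+2R)+\eta$.

**(C2)** $m\le\rho|\log q|+\eta$.

**(C3)** $B_+$ is given by (1.2), and $|\phi|a\le\min\{\rho R/\sqrt2,\ (1-\rho)/50\}$.

**(C4)** $B_+$ is given by (1.2), and $|\phi|a\le\min\{\rho\sqrt a,\ (1-\rho)/50\}$.

To each we attach constants $\tau\in(0,2/5]$ and $\rho'\in(0,1)$, and we put $\mu=\tau(1-\rho')/2$.

| | (C1) | (C2) | (C3) | (C4) |
|---|---|---|---|---|
| $\tau$ | $1/(2\sqrt5)$ | $(1-\rho)/3$ | $2/9$ | $2/5$ |
| $\rho'$ | $\rho$ | $3\rho/(2+\rho)$ | $e^{-(1-\rho)/3}$ | $e^{-(1-\rho)/3}$ |

A *bracket* is a pair $\mathcal B=(L,U)$ of positive definite matrices with $L\preceq U$. It *contains* $C$ if $L\preceq C\preceq U$. A bracket $(L',U')$ is a *widening* of it if $L'\preceq L$ and $U\preceq U'$. Its width, and its width along $s$, are

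$$W(\mathcal B)=\log\frac{\det U}{\det L},\qquad W(\mathcal B,s)=\log\frac{s^TUs}{s^TLs}.$$

All eigenvalues of $L^{-1}U$ are at least one, so $0\le W(\mathcal B,s)\le W(\mathcal B)$. Widening decreases neither quantity.

**Lemma 1** *Let $\mathcal B=(L,U)$ contain $B$, and let $C$ be positive definite. Then $\mathcal B$ has a widening that contains $C$ and has width at most $W(\mathcal B)+d(B,C)$. If $\mathcal B$ already contains $C$, then $d(B,C)\le W(\mathcal B)$.*

**Proof.** After a congruence we may assume $B=I$ and $C=\mathrm{diag}(\lambda_i)$. Let $N$ and $N'$ be the positive parts of the diagonal matrices $C-I$ and $C^{-1}-I$. Put $U'=U+N$ and $L'=(L^{-1}+N')^{-1}$. This widening contains $C$. Since $U^{-1}\preceq I$,

$$\frac{\det U'}{\det U}=\det(I+N^{1/2}U^{-1}N^{1/2})\le\prod_i\max(\lambda_i,1).$$

In the same way $\det L/\det L'\le\prod_i\max(\lambda_i^{-1},1)$, which proves the first assertion.

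If $\mathcal B$ contains $C$, then $L_{ii}\le\min(1,\lambda_i)$ and $(U^{-1})_{ii}\le\min(1,\lambda_i^{-1})$. Hadamard's determinant inequality gives the second assertion. □

For a fixed positive definite $A_*$, we measure the error of $B$ by

$$V(B,s)=\inf\{W(\mathcal B)-\tau W(\mathcal B,s)\ :\ \mathcal B\text{ contains }B\text{ and }A_*\}.$$

Lemma 1 shows that

$$(1-\tau)\,d(B,A_*)\le V(B,s)\le d(B,A_*).\tag{2.4}$$

The next lemma describes the effect of the BFGS update on a bracket.

**Lemma 2** *Suppose that $y=s$ and $\|s\|=1$. Let $\mathcal B=(L,U)$ contain $B$ and $I$, and put $\xi=W(\mathcal B,s)$. Then $(L^\sharp,U^\sharp)$ is a bracket of width $W(\mathcal B)-\xi$ that contains $B^\sharp$ and $I$. Moreover, $|\log q|\le\xi$, $|q-1|\le e^\xi-1$, and*

$$(s^TBz)^2\le e^{2\xi}(e^\xi-1)\,z^T(U^\sharp-L^\sharp)z\qquad\text{whenever } z^Ts=0.\tag{2.5}$$

**Proof.** For every $z$ and every positive definite $C$,

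$$z^TC^\sharp z=\min_\lambda\,(z+\lambda s)^TC(z+\lambda s)+(s^Tz)^2.\tag{2.6}$$

Thus $C\mapsto C^\sharp$ preserves the order $\preceq$. Together with $I^\sharp=I$ and (2.1), this proves the first assertion.

Put $G=U-L$. Both $q$ and $1$ lie in $[s^TLs,s^TUs]$. Hence $|\log q|\le\xi$ and

$$|q-1|\le s^TGs=(e^\xi-1)s^TLs\le e^\xi-1.$$

Let $z^Ts=0$, and choose $\tilde z=z+\lambda s$ with $s^TU\tilde z=0$. By (2.6), $z^TU^\sharp z=\tilde z^TU\tilde z$ and $z^TL^\sharp z\le\tilde z^TL\tilde z$. Therefore

$$\tilde z^TG\tilde z\le z^T(U^\sharp-L^\sharp)z.$$

Every symmetric $E$ with $-G\preceq E\preceq G$ satisfies $|s^TE\tilde z|\le Z$, where $Z^2=(s^TGs)(\tilde z^TG\tilde z)$. This applies to $E=B-I$ and to $E=U-I$. Since $\lambda=s^T\tilde z=-s^T(U-I)\tilde z$, we find

$$|s^TBz|=|s^T(B-I)\tilde z-\lambda(q-1)|\le(1+|q-1|)Z\le e^\xi Z,$$

and (2.5) follows. □

The constants in (C1), (C3) and (C4) come from three scalar inequalities.

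**Lemma 3** *Let $c,p\ge0$ with $c^2+p^2=1$, and let $t>0$, $t\ge c$. Put $F=(1-\tau)t+\tau p^4/t$. Then*

$$F\ge\gamma\ \ \text{if }\tau=\tfrac1{2\sqrt5},\qquad F\ge\frac{1-\tau p^2}{\sqrt2}\ \ \text{if }\tau=\tfrac29,\qquad F\ge(1-\tau p^2)\,p\ \ \text{if }\tau=\tfrac25.$$

**Proof.** It suffices to take the minimizing value $t=\max\{c,\sqrt{\tau/(1-\tau)}\,p^2\}$, which is at most one. Then $p^2\ge1-t^2\ge0$, so that $F\ge F_0=(1-\tau)t+\tau(1-t^2)^2/t$. The first two claims follow from the identities

$$t(F_0-\gamma)=\tau(t-\gamma)^2(t^2+2\gamma t+\gamma^{-2})\qquad(\tau=\tfrac1{2\sqrt5}),$$

$$18\,t\Big(F_0-\frac{1-\tau(1-t^2)}{\sqrt2}\Big)=(\sqrt2\,t-1)^2(2t^2+\sqrt2\,t+4)\qquad(\tau=\tfrac29).$$

Let $\tau=2/5$. If $t=c$, then

$$5c\,\big(F-(1-\tau p^2)p\big)=(p-c)^2(2p^2+pc+3c^2)\ge0.$$

Otherwise $1-p^2\le\frac23p^4$, which forces $p^2\ge\frac23$. In this case $5F=2\sqrt6\,p^2\ge4p\ge(5-2p^2)p$. □

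We can now state the bounded deterioration property. None of the matrices in it has to be close to $A_*$.

**Theorem 1** *Let $A$ be positive definite with $As=y$. Suppose that $s_+\ne0$ and that one of (C1)–(C4) holds. Then, with the corresponding $\tau$ and $\mu$,*

$$V(B_+,s_+)\le V(B,s)-\mu\log(1+\theta)+2\,d(A,A_*)+2\eta.\tag{2.7}$$

**Proof.** The statement is invariant under linear changes of variables and under a common scaling of $s$ and $y$. So we may assume $A=I$, $y=s$ and $\|s\|=1$. Then

$$s_+=(q-1)s+z,\qquad z=-qB_+^{-1}v,\qquad z^Ts=0,\qquad B_+z=Bs-qs.$$

Hence $r^2=(q-1)^2+z^TB_+z$, and we can define $c,p\ge0$ with $c^2+p^2=1$ by

$$rc=|q-1|,\qquad r^2p^2=z^TB_+z=s^TBz.$$

*Construction of a new bracket.* Let $\mathcal B_0$ be any bracket that contains $B$ and $A_*$. By Lemma 1, widen it to a bracket $\mathcal B=(L,U)$ that also contains $A$. Pass to $(L^\sharp,U^\sharp)$. Widen this so that it contains $B_+$, adding at most $m$ to the width. Finally widen it so that it contains $A_*$, adding at most $d(A,A_*)$. Call the result $\mathcal B_+=(L_+,U_+)$, and put

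$$\xi=W(\mathcal B,s),\qquad\xi_+=W(\mathcal B_+,s_+),\qquad X=(1-\tau)\xi+\tau\xi_+.$$

By Lemmas 1 and 2, $W(\mathcal B_+)\le W(\mathcal B_0)-\xi+m+2d(A,A_*)$. Since $\xi\ge W(\mathcal B_0,s)$, we have

$$V(B_+,s_+)\le W(\mathcal B_0)-\tau W(\mathcal B_0,s)-X+m+2d(A,A_*).$$

Thus (2.7) follows by taking the infimum over $\mathcal B_0$, once we have shown

$$X\ge\frac\tau2\log(1+\theta)\qquad\text{and}\qquad m\le\rho'X+2\eta.\tag{2.8}$$

*The first inequality of (2.8).* Put $g=e^\xi-1$, $g_+=e^{\xi_+}-1$ and $\Gamma=z^T(U^\sharp-L^\sharp)z$. Since $(U^\sharp-L^\sharp)s=0$ and $L_+\preceq B_+$,

$$\Gamma\le s_+^T(U_+-L_+)s_+=g_+\,s_+^TL_+s_+\le g_+r^2.\tag{2.9}$$

Lemma 2 gives

$$rc\le g,\qquad r^4p^4\le e^{2\xi}g\,\Gamma.\tag{2.10}$$

In particular $\xi>0$, because $r>0$. Moreover $r\le rc+rp^2\le g+e^\xi\sqrt{gg_+}$, whence

$$1+r\le e^\xi\,\frac{e^\xi+e^{\xi_+}}2\le e^{2\xi+\xi_+}.$$

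As $\theta\le e^{\xi/2}r$ and $\tau\le2/5$, we obtain $\log(1+\theta)\le3\xi+\xi_+\le2X/\tau$.

We now prove the second inequality of (2.8) under each condition, using $g\le\xi e^\xi$ and $g_+\le\xi_+e^{\xi_+}$.

*Condition (C1).* Put $\Lambda=e^{\sqrt5X}$. Since $\sqrt5X=(\sqrt5-\frac12)\xi+\frac12\xi_+$, we have $\Lambda\ge e^\xi$ and $\Lambda^2\ge e^{3\xi+\xi_+}$. By (2.9) and (2.10),

$$rc\le\Lambda\xi,\qquad r^2p^4\le(\Lambda\xi)(\Lambda\xi_+).$$

Lemma 3 with $t=\Lambda\xi/r$ yields $\gamma r\le\Lambda X$. By (2.2), therefore,

$$\gamma R\le Xe^{\sqrt5X+m/2}.$$

Put $Y=\gamma R/(1+2R)<1$. Since $2/\gamma=\sqrt5+1$,

$$\gamma R=\frac{Y}{1-2Y/\gamma}\ge Ye^{(\sqrt5+1)Y}.$$

If $X<Y$, these two inequalities and $m\le Y+\eta$ give $X\ge Ye^{Y-m/2}\ge Ye^{-\eta/2}\ge Y-\eta$. Thus $Y\le X+\eta$ in every case, and $m\le\rho Y+\eta\le\rho X+2\eta$.

*Condition (C2).* By Lemma 2, $m\le\rho\xi+\eta\le\rho X/(1-\tau)+\eta=\rho'X+\eta$.

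*Conditions (C3) and (C4).* We may assume $m>0$, so that $z\ne0$. By (2.3),

$$B_+z=\kappa B^\sharp z,\qquad r^2p^2=qa/\kappa.$$

Here we make a particular choice of the widening $(L',U')$ of $(L^\sharp,U^\sharp)$ that takes in $B_+$.

If $\kappa>1$, take $L'=L^\sharp$ and $U'=U^\sharp+B_+-B^\sharp$. The width grows by $\log(1+\phi q\,v^T(U^\sharp)^{-1}v)\le m$, and

$$z^T(U'-L')z=\Gamma+(1-e^{-m})r^2p^2.$$

If $\kappa<1$, consider the map $T(C)=C-(1-\kappa)Czz^TC/z^TCz$. It is a convex combination of $C$ and $C-Czz^TC/z^TCz$, so it preserves order by the argument of (2.6). It multiplies determinants by $\kappa=e^{-m}$. Also $T(B^\sharp)=B_+$, since both matrices differ from $B^\sharp$ by a multiple of $vv^T$ and they agree on $z$. Take $L'=T(L^\sharp)$ and $U'=U^\sharp$. The width grows by $m$. As $B_+\preceq U^\sharp$, we have $z^TL^\sharp z\ge r^2p^2-\Gamma$, and so

$$z^T(U'-L')z\ge\Gamma+(1-e^{-m})(r^2p^2-\Gamma).$$

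In both cases $(U'-L')s=0$. Hence, arguing as in (2.9),

$$g_+r^2\ge e^{-m}\Gamma+(1-e^{-m})r^2p^2\ge e^{-m}(\Gamma+mr^2p^2).$$

Now put $\Lambda=e^{3\xi+\xi_++m}$. The last inequality and (2.10) give

$$\Lambda\xi\ge rc,\qquad\Lambda\xi_+\ge\frac{r^2p^4}{\Lambda\xi}+mp^2.$$

Let $H=r/\sqrt2$ under (C3), and $H=rp$ under (C4). Lemma 3 with $t=\Lambda\xi/r$ shows that

$$\Lambda X\ge(1-\tau p^2)H+\tau p^2m.\tag{2.11}$$

Write $\zeta=1-\rho$ and $\bar m=\zeta/50$. By (2.3), $m\le|\phi|a/(1-\bar m)$. Thus $m\le1.03\,\bar m$ and $m\le e^{2\bar m}|\phi|a$.

Suppose, contrary to (2.8), that $X<e^{\zeta/3}m$. Then $X\le1.5\,\bar m$ and $\xi\le2.5\,\bar m$. Since $3\xi+\xi_+\le5X$ for both values of $\tau$, also $\Lambda\le e^{9\bar m}=e^{0.18\zeta}$. From $R\le e^{m/2}r$ and $\sqrt a=rp\sqrt{\kappa/q}\le e^{(m+\xi)/2}rp$ we deduce

$$m\le\rho\,e^{4\bar m}H\le e^{-0.9\zeta}H.$$

Now (2.11) gives

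$$\Lambda X\ge(1-\tau)H+\tau m\ge H^{1-\tau}m^\tau\ge e^{0.54\zeta}m.$$

So $X\ge e^{0.36\zeta}m$, a contradiction. This completes the proof of (2.8). □

## 3. Application to Secant Methods

### 3.1. Admissible updates

Conditions (C1)–(C4) involve only $B$, $s$, $y$ and $B_+$, so they can be enforced during a computation. The BFGS update satisfies all of them. We mention three other cases.

**The family of Yabe and Yamaki.** Let $B=\Phi^T\Phi$ with $\Phi$ square. In [11] the vector in (1.3) is parametrized as $w=\Phi^Tu/(s^T\Phi^Tu)-Bs/(s^TBs)$. If $\vartheta$ is the angle between $u$ and $\Phi s$, then

$$m=\log\big(1+(s^TBs)\,w^TB^{-1}w\big)=\log(1+\tan^2\vartheta).$$

So (C1) holds if $\tan^2\vartheta\le\rho\gamma R/(1+2R)$. This allows angles of order $\sqrt R$, whereas (1.4) allows only $O(R+\sqrt\sigma)$.

**The Broyden family.** Any proposed parameter, for example that of the symmetric rank-one update, may be truncated to the interval given by (C4). For $\sqrt a\le(1-\rho)/50$ the condition is simply $|\phi|\sqrt a\le\rho$. Since $a_k\to0$ in the runs of Theorem 2, the admissible interval expands to the whole real line.

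**Partial self-scaling.** Let $B_+=(q^{-\ell}B)^\sharp$, where $\ell=1$ is the scaling of Oren and Luenberger [8]. The eigenvalues of $(B^\sharp)^{-1}B_+$ are $1$, once, and $q^{-\ell}$, with multiplicity $n-1$. Hence (C2) holds if $(n-1)|\ell|\le\rho$.

### 3.2. Local and q-superlinear convergence

Let $f$ be twice continuously differentiable near $x_*$. We make two assumptions.

**(A1)** Near $x_*$ we have $\|\nabla^2f(x)-A_*\|\le\omega(\|x-x_*\|)$, where $\omega\ge0$ is nondecreasing and $\int_0^1\omega(t)t^{-1}dt<\infty$.

**(A2)** $\nabla f(x_*)=0$, and $A_*=\nabla^2f(x_*)$ is positive definite.

Lipschitz and Hölder continuous Hessians satisfy (A1).

**Theorem 2** *Assume (A1) and (A2). Fix $\rho\in(0,1)$, $\rho_0\ge0$ and one of the conditions (C1)–(C4). Let every update in Algorithm [S] satisfy this condition, with $\eta_k=\rho_0\,\omega(\sigma_k)$. Then for every $\delta>0$, however large, there are $\varepsilon>0$ and $K\ge1$ with the following property. If*

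$$\|x_0-x_*\|\le\varepsilon\qquad\text{and}\qquad d(B_0,A_*)\le\delta,$$

*then the algorithm is well defined, and it either stops at $x_*$ or converges q-superlinearly to $x_*$. In the latter case $d(B_k,A_*)\le4\delta$ for all $k$ and, with $S=2\delta/\mu$,*

$$\sum_{k=0}^\infty\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}\le K^2(e^S-1),\tag{3.1}$$

$$\|x_k-x_*\|\le K^2\big(e^{S/k}-1\big)^k\,\|x_0-x_*\|\qquad(k\ge1).\tag{3.2}$$

**Proof.** Choose a closed ball $\mathcal N$ of radius $\varepsilon_0$ about $x_*$ on which (A1) holds, with $\|A_*^{-1}\|\,\omega(\varepsilon_0)\le1/2$. On $\mathcal N$ the Hessian lies between $A_*/2$ and $3A_*/2$, and $x_*$ is the only stationary point.

If $x_k,x_{k+1}\in\mathcal N$, the matrix $A_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt$ is positive definite and satisfies $A_ks_k=y_k$. Hence $s_k^Ty_k>0$, and Step 3 can be carried out. Since $|\log(1+t)|\le2|t|$ for $|t|\le1/2$,

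$$2d(A_k,A_*)+2\eta_k\le c_1\omega(\sigma_k),\qquad c_1=4n\|A_*^{-1}\|+2\rho_0.\tag{3.3}$$

There is $K\ge1$, which we may take nondecreasing in $\delta$, such that $x\in\mathcal N$, $d(B,A_*)\le4\delta$ and $s=-B^{-1}\nabla f(x)$ imply

$$K^{-1}\|x-x_*\|\le\|s\|_B\le K\|x-x_*\|,\qquad\|x+s-x_*\|\le K\|x-x_*\|.\tag{3.4}$$

Take $K_1\ge1$ such that $(e^{S/k}-1)^k\le K_12^{-k}$ for all $k\ge1$, and put $K_2=K^3K_1$. Because

$$\sum_{j\ge0}\omega(2^{-j}t)\le\frac1{\log2}\int_0^{2t}\frac{\omega(u)}u\,du,$$

we can choose $\varepsilon$ so that $K_2\varepsilon\le\varepsilon_0$ and $c_1\sum_{j\ge0}\omega(2^{-j}K_2\varepsilon)\le\delta$.

We show by induction that, as long as $x_k\ne x_*$, we have $x_k\in\mathcal N$, $\sigma_j\le2^{-j}K_2\varepsilon$ for $j<k$, and

$$V(B_k,s_k)+\mu\sum_{j<k}\log(1+\theta_j)\le\delta+c_1\sum_{j<k}\omega(\sigma_j).\tag{3.5}$$

For $k=0$ this follows from (2.4). Suppose that it holds for $k$. The right side of (3.5) is at most $2\delta$. Hence $d(B_k,A_*)\le4\delta$ by (2.4), and $\sum_{j<k}\log(1+\theta_j)\le S$. If $k\ge1$, the convexity of $t\mapsto\log(1+e^t)$ gives

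$$\frac{\|s_k\|_{B_k}}{\|s_0\|_{B_0}}=\prod_{j<k}\theta_j\le(e^{S/k}-1)^k,$$

and (3.4) yields (3.2) for this $k$. By (3.4) again, $\sigma_k\le2^{-k}K_2\varepsilon$, which also holds for $k=0$. In particular $x_{k+1}\in\mathcal N$.

If $x_{k+1}\ne x_*$, then $s_{k+1}=B_{k+1}^{-1}(B_ks_k-y_k)\ne0$. Theorem 1 with $A=A_k$, together with (3.3), gives (3.5) for $k+1$. The induction is complete.

In an infinite run we therefore have $\sum_k\theta_k\le\prod_k(1+\theta_k)-1\le e^S-1$. By (3.4), $\|x_{k+1}-x_*\|\le K^2\theta_k\|x_k-x_*\|$. This proves (3.1), and hence q-superlinear convergence. □

For large $k$ the bound (3.2) is of order $(S/k)^k$. The corresponding bounds of [6, 9] for the convex class have the exponent $k/2$.

The next corollary, with $\omega$ linear and $B_{k+1}$ in the family (1.3), is the convergence result of [11].

**Corollary 1** *Assume (A1) and (A2), and let the SSP-matrices $B_{k+1}$ satisfy (1.4) with $\omega(\sigma_k)$ in place of $\sigma_k$. For every $\nu\in(0,1)$ there are $\delta,\varepsilon>0$ such that, if $\|x_0-x_*\|\le\varepsilon$ and $d(B_0,A_*)\le\delta$, the conclusions of Theorem 2 hold and $\|x_{k+1}-x_*\|\le\nu\|x_k-x_*\|$ for all $k$.*

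**Proof.** Suppose that $d(B_k,A_*)$ and $\sigma_k$ are small. Then $B_k^\sharp$ is close to $A_*$ and $q_k$ is close to one. By (2.2), $R_k$ is comparable to $\|B_ks_k-y_k\|/\|s_k\|$. This quotient is small, and it differs from $\|(B_k-A_*)s_k\|/\|s_k\|$ by at most $\omega(\sigma_k)$. Also

$$\|B_{k+1}^{DFP}-B_k^\sharp\|\le\|B_k\|\,a_k=O(R_k^2).$$

Thus (1.4) gives $m_k=O(R_k^2+\omega(\sigma_k))$ with a uniform constant. So (C1) holds with $\rho=1/2$ and a fixed $\rho_0$.

The proof of Theorem 2 uses the condition at step $k$ only after it has established $d(B_k,A_*)\le4\delta$ and $\sigma_k\le K_2\varepsilon$. It therefore applies when $\delta$ and $\varepsilon$ are small. Finally, $K^2(e^S-1)\le\nu$ for small $\delta$. □

### 3.3. Examples showing sharpness

**Theorem 3** *Let $f(x)=\|x\|^2/2$.*

*(i) Let $n\ge2$ and $0<\beta<1$. Algorithm [S] has a run in the Broyden family, with $\phi_k=1/\beta$, such that for all $k$*

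$$m_k=\log q_k=\log(1+\beta),\qquad\phi_ka_k=\sqrt{a_k}=\beta\le R_k/\sqrt2,$$

$$\|x_{k+1}\|=\beta\sqrt{2/(1+\beta)}\;\|x_k\|>0.$$

*(ii) Let $n\ge3$. For every small $\lambda>0$, Algorithm [S] has a run in the family (1.3) with $\|x_{k+1}\|=\lambda\|x_k\|>0$, in which $m_k$ and $R_k$ do not depend on $k$ and*

$$m_k=\tfrac23\lambda+o(\lambda),\qquad R_k=\lambda+o(\lambda).$$

*In both cases $x_0$ can be taken arbitrarily small, and $B_0\to I$ as $\beta\to0$ or $\lambda\to0$.*

**Proof.** It suffices to treat $n=2$ and $n=3$, since $B_k$ can be bordered by an identity matrix and $x_k$ by zeros. We have $y_k=s_k$, and multiplying all iterates by a nonzero constant preserves a run.

(i) Put $h=2\beta/(1-\beta)$, and define $\vartheta\in(0,\pi/2)$ by $\tan^2\vartheta=1/(1+h)$. Let

$$t_k=(\cos k\vartheta,\sin k\vartheta)^T,\qquad t_k^\perp=(-\sin k\vartheta,\cos k\vartheta)^T,\qquad B_k=I+h\,t_{k-1}^\perp(t_{k-1}^\perp)^T,$$

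and let $x_0=-B_0t_0$. Note that $t_{k-1}^\perp=\sin\vartheta\,t_k+\cos\vartheta\,t_k^\perp$.

Suppose that $s_k$ is a nonzero multiple of $t_k$, as it is for $k=0$. Then $B_{k+1}s_k=s_k$, and $x_{k+1}=-(B_k-I)s_k$ is a nonzero multiple of $t_{k-1}^\perp$. Since $B_{k+1}^{-1}t_{k-1}^\perp=\tan\vartheta\;t_{k+1}$, the step $s_{k+1}$ is a nonzero multiple of $t_{k+1}$. So we have a run of Algorithm [S].

From $\sin^2\vartheta=(1-\beta)/2$ we obtain

$$q_k=1+\beta,\qquad t_k^TB_k^{-1}t_k=\frac{1+\beta^2}{1+\beta},\qquad a_k=\beta^2,\qquad R_k=\beta\sqrt{2+\beta}.$$

The symmetric matrix $B_{k+1}-B_k^\sharp$ annihilates $s_k$. As $n=2$ and $v_k\ne0$, it is a multiple of $v_kv_k^T$, so the update belongs to (1.2). Since $\det B_{k+1}=\det B_k$, formula (2.1) gives $1+\phi_ka_k=q_k$. Hence $\phi_k=1/\beta$ and $m_k=\log q_k$. Finally,

$$\frac{\|x_{k+1}\|}{\|x_k\|}=\frac{\|(B_k-I)t_k\|}{\|B_kt_k\|}=\frac{h\sin\vartheta}{\sqrt{1+h}}=\beta\sqrt{\frac2{1+\beta}}.$$

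(ii) For $(\lambda,c)$ near $(0,2/3)$, choose unit vectors $z_{-1},z_0,z_1\in R^3$, depending smoothly on $(\lambda,c)$, with

$$z_{-1}^Tz_0=z_0^Tz_1=c,\qquad z_{-1}^Tz_1=\lambda c.$$

This is possible because the Gram matrix is positive definite at $(0,2/3)$. Let $Q$ be the rotation with $Qz_{-1}=z_0$ and $Qz_0=z_1$. Put $z_k=Q^kz_0$ and $h_k=z_k-\lambda z_{k+1}$.

The vectors $h_{-1},h_0,z_1$ form a basis, and $h_{-1}^Tz_1=0$. Hence there is a unique symmetric matrix $E$, smooth in $(\lambda,c)$, with

$$Eh_{-1}=0,\qquad Eh_0=z_1,\qquad z_1^TEz_1=5/3.$$

Set $B_k=I+\lambda Q^kEQ^{-k}$ and $x_k=\lambda^kz_k$. Then $s_k=-\lambda^kh_k$, $B_ks_k=-x_k$ and $B_{k+1}s_k=s_k$. For small $\lambda>0$ this is a run of Algorithm [S], and every step is a rotated and scaled copy of the first.

It remains to choose $c$ so that the first update has the form (1.3). Let $P$ be the orthogonal projector onto the complement of $h_0$. By (1.1), $B_0^\sharp=I+\lambda PEP+O(\lambda^2)$. Thus $D=(B_1-B_0^\sharp)/\lambda$ extends smoothly to $\lambda=0$, where it equals $QEQ^T-PEP$. Since $Dh_0=0$ and $h_0,z_1,z_2$ form a basis, the rank and the sign of $D$ are those of $N=(z_i^TDz_j)_{i,j=1,2}$.

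The Cayley–Hamilton theorem for a rotation gives $z_2=z_{-1}+\chi(z_1-z_0)$, where $\chi=\mathrm{tr}\,Q$. At $\lambda=0$ we have $z_0^Tz_2=0$, so that $\chi=c/(1-c)$, $Pz_1=z_1-cz_0$ and $Pz_2=z_2$. Consequently, at $\lambda=0$,

$$N_{11}=3c-c^3-\tfrac53,\qquad N_{12}=1-\chi\big(\tfrac23-c+c^2\big),\qquad N_{22}=\tfrac53-\chi^2\big(c-\tfrac13\big).$$

At $c=2/3$ these entries are $1/27$, $1/9$ and $1/3$, and their derivatives in $c$ are $5/3$, $-14/3$ and $-16$. Hence $\det N=0$ and $\partial(\det N)/\partial c=1$ at $(0,2/3)$.

The implicit function theorem gives $c(\lambda)\to2/3$ with $\det N=0$. The diagonal of $N$ remains positive, so $D$ is positive semidefinite of rank one. Since $Ds_0=0$, the update has the form (1.3). As $\lambda\to0$, the trace of $D$ tends to the value of $z_0^TEz_0$ at $(0,2/3)$, which is $2/3$. Therefore

$$m_0=\log\big(1+\lambda\,\mathrm{tr}((B_0^\sharp)^{-1}D)\big)=\tfrac23\lambda+o(\lambda).$$

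Also $\|B_0s_0-y_0\|/\|s_0\|=\lambda/\|h_0\|$, so $R_0=\lambda+o(\lambda)$ by (2.2). □

These runs converge only linearly. They limit Theorem 2 in three ways, even for quadratic $f$ and for $B_0$ arbitrarily close to $A_*$.

1. For $n\ge2$, the value $\rho=1$ cannot be admitted in (C2), (C3) or (C4), whatever positive cap is put in place of $(1-\rho)/50$.
2. For $n\ge2$, no bound $m_k\le CR_k^\alpha$ with $C>0$ and $\alpha<1$ is sufficient. Indeed, in (i) we have $m_k\le R_k$, and $R_k\to0$ as $\beta\to0$.
3. For $n\ge3$, the factor $\rho\gamma$ in (C1) cannot be replaced by a number greater than $2/3$. Since $2/3<1/\sqrt2$, the Broyden family tolerates strictly larger first-order departures than the full family (1.3).

## 4. Concluding Remarks

We have obtained a bounded deterioration property for SSP-matrices in which the gain is of first order in the secant residual and no matrix has to be close to the Hessian. It replaces the second-order condition of [11] by first-order conditions, removes the restrictions on the rank of the departure and on the initial matrix, and gives an explicit rate. For $n\ge2$ the order is optimal, as are the leading constants of (C2), (C3) and (C4).

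We have not determined the best constant in (C1). For $n\ge3$ it lies between $\gamma=0.618\ldots$ and $2/3$. The denominator $1+2R$ and the cap $(1-\rho)/50$ have not been optimized. When $B_k$ is far from the Hessian, our conditions do not cover the whole convex Broyden class, for which we refer to [5, 9]. Finally, Theorem 2 is local in $x_0$, and we do not know whether these conditions give global convergence when combined with a line search.

## References

[1] M. Al-Baali: Global and superlinear convergence of a restricted class of self-scaling methods with inexact line searches, for convex functions. *Computational Optimization and Applications*, **9** (1998) 191–203.

[2] C. G. Broyden, J. E. Dennis, Jr. and J. J. Moré: On the local and superlinear convergence of quasi-Newton methods. *Journal of the Institute of Mathematics and its Applications*, **12** (1973) 223–245.

[3] R. H. Byrd, D. C. Liu and J. Nocedal: On the behavior of Broyden's class of quasi-Newton methods. *SIAM Journal on Optimization*, **2** (1992) 533–557.

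[4] R. H. Byrd and J. Nocedal: A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM Journal on Numerical Analysis*, **26** (1989) 727–739.

[5] R. H. Byrd, J. Nocedal and Y. Yuan: Global convergence of a class of quasi-Newton methods on convex problems. *SIAM Journal on Numerical Analysis*, **24** (1987) 1171–1190.

[6] Q. Jin and A. Mokhtari: Non-asymptotic superlinear convergence of standard quasi-Newton methods. *Mathematical Programming*, **200** (2023) 425–473.

[7] J. Kumada, N. Marumo and A. Takeda: Optimal curvature pairs for BFGS: global superlinear and doubly exponential convergence. Preprint, arXiv:2612.45875.

[8] S. S. Oren and D. G. Luenberger: Self-scaling variable metric (SSVM) algorithms, Part I. *Management Science*, **20** (1974) 845–862.

[9] A. Rodomanov and Y. Nesterov: New results on superlinear convergence of classical quasi-Newton methods. *Journal of Optimization Theory and Applications*, **188** (2021) 744–769.

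[10] A. Stachurski: Superlinear convergence of Broyden's bounded θ-class of methods. *Mathematical Programming*, **20** (1981) 196–212.

[11] H. Yabe and N. Yamaki: A bounded deterioration property of a symmetric positive definite class of Newton-like methods and its application. *Journal of the Operations Research Society of Japan*, **43** (2000).
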